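\documentclass{article}

\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ol}{\overline}
\newcommand{\es}{\emptyset}
\newcommand{\sm}{\setminus}
\newcommand{\sse}{\subseteq}
\newcommand{\vp}{\varphi}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\ld}{ld}
\DeclareMathOperator{\vd}{vd}
\DeclareMathOperator{\mvd}{\mu vd}
\DeclareMathOperator{\nM}{nM}

\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{corol}[defi]{Corollary}

\begin{document}

\title{A short proof that lean clause-sets have\\ variables with few occurrences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A boolean clause-set is \emph{lean} if it has no non-trivial autarky. Kullmann and Zhao proved that every lean multi-clause-set $F$ with at least one variable has a variable occurring at most $\sigma(F)$ times in each sign, and at most $\nM(\sigma(F)) \le \sigma(F) + 1 + \log_2 \sigma(F)$ times altogether. Here $\sigma(F)$ is the \emph{surplus}, and $\nM(k)$ is the $k$-th natural number not of the form $2^n-1$. We give a self-contained proof by a short induction on the number of variables. The induction stays within the class of lean multi-clause-sets, and it needs no minimal unsatisfiability, saturation or matching theory. By adding bipartite matching we also find a non-trivial autarky in polynomial time whenever $\sigma(F) \ge 1$ and every variable occurs more than $\nM(\sigma(F))$ times, as Kullmann and Zhao conjectured.
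\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider how often the rarest variable of a conjunctive normal form $F$ can occur, given that $F$ is \emph{lean}: no non-empty assignment to variables of $F$ satisfies all the clauses it touches. The \emph{deficiency} $\delta(F)$ is the number of clauses minus the number of variables. The \emph{surplus} $\sigma(F) \le \delta(F)$ is the minimum, over all non-empty sets $V$ of variables of $F$, of the number of clauses touching $V$ minus $|V|$. The main theorem of Kullmann and Zhao \cite[Theorem 4.1]{KZ10} says that every lean multi-clause-set $F$ with at least one variable has a variable $v$ with
\[
  \vd_F(v) \le \nM(\sigma(F)) \qquad \text{and} \qquad \ld_F(v),\ \ld_F(\ol v) \le \sigma(F).
\]
Here $\ld_F$ counts the occurrences of a literal, $\vd_F$ counts those of a variable, and $\nM$ is the sequence $2,4,5,6,8,\dots$ of non-Mersenne numbers.

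We derive all these bounds from one inequality. If $v$ occurs $a$ times in one sign and $b$ times in the other, where $a \ge b \ge 1$, then its \emph{weight} is $a + b - \log_2(2b)$. We show that some variable has weight at most $\delta(F)$ (Lemma \ref{lem:main}). To this end we take a variable of minimum degree and make its more frequent literal true. If the result is lean, then induction shows that this variable will do. If not, then $F$ has a restriction to fewer variables whose deficiency is no larger, and induction finds the variable there. One more restriction replaces the deficiency by the surplus.

\paragraph{Related work}

The proof in \cite{KZ10} first treats minimally unsatisfiable clause-sets. These are saturated, so that they stay minimally unsatisfiable when a variable is assigned. The induction also uses Tarsi's Lemma \cite{AL86}, which says that their deficiency is positive, and the known case of deficiency $1$. A second argument carries the bound over to lean clause-sets, and the logarithmic estimate comes from an analysis of the jumps of the recursively defined function $\nM$. The long version \cite[Theorem 9.10]{KZ14} also goes through the minimally unsatisfiable case, and we know of no other proof. The proof below uses none of these steps. Positivity of the deficiency comes out of the same induction.

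Several ideas are inherited. Splitting on a variable of minimum degree, so that no other variable disappears, underlies the bound $2\delta(F)$ of \cite[Lemma C.2]{Ku00} and the proof of Tarsi's Lemma reproduced in \cite[Subsection 1.3.1]{KZ14}. From \cite{KZ10} we take the choice of the more frequent literal, the restriction to a set realising the surplus, and the count in the proof of Lemma 4.6 there. The new step is to make this count \emph{after} splitting, for the lean kernel of the result; this is what replaces saturation. The resulting case distinction resembles the proof of Hall's theorem by Halmos and Vaughan \cite{HV50}.

If the degree bound fails, then there is a non-trivial autarky. That one can be found in polynomial time is \cite[Conjecture 4.3]{KZ10} and \cite[Conjecture 10.4]{KZ14}. The corresponding removal of clauses, without the autarky itself, is achieved in polynomial time in \cite[Theorem 10.3]{KZ14}. We prove the conjecture, and are not aware of an earlier proof. Using the surplus and matchings to control the deficiency in a splitting algorithm goes back to Szeider \cite{Sz04}.

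\paragraph{Overview}

Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:nonmer} shows that $d \le \nM(k)$ just means $d - \log_2 d \le k$. The theorem is proved in Subsections \ref{sec:def} and \ref{sec:gen}. What follows them is additional: the algorithm in Subsection \ref{sec:find}, a slightly stronger form of the theorem in Section \ref{sec:strength}, and two questions in Section \ref{sec:open}.

\section{Preliminaries}
\label{sec:prelim}

The notation is that of \cite{KZ10}, with $\NN = \{1,2,\dots\}$.

\subsection{Clause-sets}

A \textbf{clause} is a finite set of literals containing no complementary pair $v, \ol v$. A \textbf{multi-clause-set} $F$ is a finite multiset of clauses, and a clause-set is the special case without repetitions. All counts respect multiplicities, and clauses which become equal under an operation are kept as separate copies. We write $\top$ for the empty multi-clause-set, and $H \le F$ if $H$ is a sub-multiset of $F$.

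Let $\var(F)$ be the set of variables occurring in $F$, let $n(F) := |\var(F)|$, and let $c(F)$ be the number of clauses. The \textbf{deficiency} is $\delta(F) := c(F) - n(F)$. The \textbf{literal-degree} $\ld_F(x)$ is the number of clauses containing the literal $x$. The \textbf{degree} of a variable is $\vd_F(v) := \ld_F(v) + \ld_F(\ol v)$, and for $n(F) > 0$ its minimum over $\var(F)$ is $\mvd(F)$. For a partial assignment $\vp$, with domain $\var(\vp)$, we obtain $\vp * F$ by deleting first the satisfied clauses and then the false literals.

For $V \sse \var(F)$, the \textbf{restriction} $F[V]$ consists of the clauses of $F$ having a variable in $V$, each cut down to its literals over $V$. Thus $\var(F[V]) = V$, and a literal over $V$ has the same degree in $F[V]$ as in $F$. For $n(F) > 0$ the \textbf{surplus} is
\[
  \sigma(F) := \min_{\es \ne V \sse \var(F)} \delta(F[V]),
\]
and a non-empty $V$ attaining the minimum \textbf{realises} the surplus.

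\subsection{Autarkies}

An \textbf{autarky} for $F$ is a partial assignment $\vp$ with $\var(\vp) \sse \var(F)$ which satisfies every clause having a variable in $\var(\vp)$. It is \textbf{non-trivial} if $\var(\vp) \ne \es$, and $F$ is \textbf{lean} if it has no non-trivial autarky; see \cite{Ku03} for background. We need three standard observations.
\begin{enumerate}
\item[(A1)] \emph{A lean $F$ with $n(F) > 0$ is unsatisfiable, and each of its variables occurs in both signs.} Otherwise a satisfying assignment, or a literal whose complement does not occur, would give a non-trivial autarky.
\item[(A2)] \emph{An autarky for $F[V]$ is an autarky for $F$; so if $F$ is lean, then so is $F[V]$.} Indeed, every clause of $F$ touched by the autarky is present, cut down to $V$, in $F[V]$.
\item[(A3)] \emph{If $G$ is unsatisfiable and not lean, then there is a lean $H \le G$ with $H \ne \top$ and $n(H) < n(G)$.} Applying a non-trivial autarky only deletes clauses, removes at least one variable, and preserves unsatisfiability. Repeat this until the result $H$, the \textbf{lean kernel}, is lean.
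\end{enumerate}

\section{Non-Mersenne numbers}
\label{sec:nonmer}

To obtain the theorem exactly as stated in \cite{KZ10}, we start from the recursion used there.

\begin{defi}\label{def:nm}
  The function $\nM: \NN \to \NN$ is given by $\nM(1) := 2$ and
  \[
    \nM(k) := \max_{2 \le i \le k} \min\bigl(2i,\ \nM(k-i+1) + i\bigr) \qquad (k \ge 2).
  \]
  For $d \in \NN$ let $g(d) := d - \log_2 d$.
\end{defi}

We have $g(1) = 1$, and $g$ is non-decreasing on $\NN$ because $d + 1 \le 2d$. For integers $a \ge b \ge 1$ we have $g(b) \ge 1$ and $2b \le a+b$, and therefore
\begin{equation}\label{eq:g}
  a - 1 + g(b) \;=\; a + b - \log_2(2b) \;\ge\; \max\bigl(a,\ g(a+b)\bigr).
\end{equation}

\begin{lem}\label{lem:nm}
  For $d, k \in \NN$ we have $d \le \nM(k)$ if and only if $g(d) \le k$.
\end{lem}
\begin{proof}
  We use induction on $k$. The case $k = 1$ holds since $g(2) = 1 < g(3)$. Let $k \ge 2$.

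  For a maximising $i$ we have $\nM(k) = i + b$ with $b := \min(i, \nM(k-i+1))$. By induction $g(b) \le k-i+1$. So $d \le \nM(k)$ implies $g(d) \le g(i+b) \le i - 1 + g(b) \le k$, using \eqref{eq:g}.

  Conversely let $g(d) \le k$, that is, $2^{d-k-1} \le d/2$. As $\nM(k) \ge 2$, we may assume $d \ge 3$. Put $i := \lceil d/2 \rceil \ge 2$ and $b := \lfloor d/2 \rfloor \ge 1$. Since $2^{d-k-1}$ is an integer or less than $1$, we get $2^{d-k-1} \le b$, that is, $g(b) \le k-i+1$. Hence $i \le k$, and $b \le \nM(k-i+1)$ by induction. Thus $d = i + b \le \min(2i, \nM(k-i+1) + i) \le \nM(k)$.
\end{proof}

The description of $\nM$ found in \cite{KZ10} follows at once.

\begin{corol}\label{cor:nm}
  For $k \in \NN$, the number $\nM(k)$ is the $k$-th natural number not of the form $2^n - 1$, and $\nM(k) \le k + 1 + \log_2 k$.
\end{corol}
\begin{proof}
  Exactly $d - 1 - \lfloor \log_2 d \rfloor = \lceil g(d) \rceil - 1$ natural numbers below $d$ are not of the form $2^n-1$. So the largest $d$ with $g(d) \le k$ is the $k$-th such number. The recursion gives $\nM(k) \le 2k$, whence $\nM(k) \le k + \log_2 \nM(k) \le k + \log_2 (2k)$.
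\end{proof}

\section{Lean clause-sets and the surplus}
\label{sec:lean}

We now turn to the theorem of Kullmann and Zhao.

\begin{thm}[{\cite[Theorem 4.1]{KZ10}}]\label{thm:main}
  Let $F$ be a lean multi-clause-set with $n(F) > 0$. Then $\sigma(F) \ge 1$, and some $v \in \var(F)$ fulfils $\vd_F(v) \le \nM(\sigma(F))$ and $\ld_F(v), \ld_F(\ol v) \le \sigma(F)$. In particular $\mvd(F) \le \nM(\sigma(F))$.
\end{thm}

\subsection{The bound in terms of the deficiency}
\label{sec:def}

The \textbf{weight} of a variable $v$ whose two literal-degrees in $F$ are $a \ge b \ge 1$ is
\[
  w_F(v) := a - 1 + g(b).
\]
By (A1), every variable of a lean $F$ has a weight. By \eqref{eq:g} we have
\begin{equation}\label{eq:w}
  w_F(v) \ge \max\bigl(\ld_F(v),\ \ld_F(\ol v),\ g(\vd_F(v))\bigr).
\end{equation}

\begin{lem}\label{lem:main}
  Every lean multi-clause-set $F$ with $n(F) > 0$ has a variable of weight at most $\delta(F)$.
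\end{lem}
\begin{proof}
  We use induction on $n(F)$. The induction hypothesis yields, for every $t \in \NN$:
  \begin{itemize}
  \item[$(*)$] If $H$ is lean, $n(H) < n(F)$, $c(H) \ge t$, and all variables of $H$ have degree at least $t$ in $H$, then $\delta(H) \ge g(t)$.
  \end{itemize}
  Indeed, if $n(H) = 0$, then $\delta(H) = c(H) \ge t \ge g(t)$. Otherwise some variable $u$ of $H$ has $\delta(H) \ge w_H(u) \ge g(\vd_H(u)) \ge g(t)$. (For $n(F) = 1$ only the first alternative occurs, so no separate base case is needed.)

  Let $v$ be a variable of minimum degree in $F$, with literal-degrees $a \ge b \ge 1$. Let $G$ result from $F$ by making true a literal of $v$ which has degree $a$. Then $G$ is unsatisfiable by (A1), and $c(G) = c(F) - a \ge b$. Every other variable occurs at least $a + b$ times in $F$, and so at least $b$ times in $G$. In particular $\var(G) = \var(F) \sm \{v\}$, and thus
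  \[
    \delta(F) = a - 1 + \delta(G).
  \]

  \emph{Case 1: $G$ is lean.} By $(*)$ with $t = b$ we get $\delta(F) \ge a - 1 + g(b) = w_F(v)$.

  \emph{Case 2: $G$ is not lean.} Take $H \le G$ as in (A3), and let $U := \var(G) \sm \var(H) \ne \es$. By $(*)$ with $t = 1$ we have $c(H) \ge n(H) + 1$. The $c(H)$ clauses of $F$ from which $H$ arose have all their variables in $\var(H) \cup \{v\}$, and hence none in $U$. Therefore
  \[
    \delta(F[U]) \le \bigl(c(F) - c(H)\bigr) - \bigl(n(F) - 1 - n(H)\bigr) \le \delta(F).
  \]
  Now $F[U]$ is lean by (A2), and $0 < |U| < n(F)$. By induction it has a variable of weight at most $\delta(F[U]) \le \delta(F)$, and this variable has the same weight in $F$.
\end{proof}

\subsection{Proof of the theorem}
\label{sec:gen}

Let $V$ realise the surplus of $F$. By (A2), Lemma \ref{lem:main} applies to $F[V]$. It gives $v \in V$ with
\begin{equation}\label{eq:strong}
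  w_F(v) = w_{F[V]}(v) \le \delta(F[V]) = \sigma(F).
\end{equation}
By \eqref{eq:w}, each of $\ld_F(v)$, $\ld_F(\ol v)$ and $g(\vd_F(v))$ is at most $\sigma(F)$. So $\sigma(F) \ge 1$, and $\vd_F(v) \le \nM(\sigma(F))$ by Lemma \ref{lem:nm}. This completes the proof of Theorem \ref{thm:main}. \qed

\subsection{Finding the autarky}
\label{sec:find}

The same splitting step yields an algorithm. Inputs are lists of clauses, with repetitions written out.

\begin{thm}\label{thm:alg}
  Let $F$ be a multi-clause-set with $n(F) > 0$ and $\sigma(F) < g(\mvd(F))$. Then a non-trivial autarky for $F$ can be computed in polynomial time. If a set $V$ realising the surplus is also given, then an autarky with domain $V$ can be computed in polynomial time.
\end{thm}

The hypothesis always holds for $\sigma(F) \le 0$, and for $\sigma(F) \ge 1$ it is equivalent to $\mvd(F) > \nM(\sigma(F))$ by Lemma \ref{lem:nm}. So Theorem \ref{thm:alg} contains Corollary 4.2 of \cite{KZ10} and proves Conjecture 4.3 there.

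We use two classical facts about bipartite graphs (see \cite[Chapter 1]{LP86}). A maximum matching can be computed in polynomial time. Its size is $|A| + \min_{U \sse A} (|N(U)| - |U|)$, where $A$ is either side of the graph and $N(U)$ is the set of neighbours of $U$. In particular $A$ can be matched completely if $|N(U)| \ge |U|$ for all $U \sse A$ (Hall's theorem). The next lemma is a standard consequence.

\begin{lem}\label{lem:minimal}
  For $n(F) > 0$, an inclusion-minimal set realising the surplus of $F$ can be computed in polynomial time.
\end{lem}
\begin{proof}
  For $v \in \var(F)$ consider the incidence graph between $\var(F) \sm \{v\}$ and the clauses containing neither $v$ nor $\ol v$, and let $\nu_v$ be the size of a maximum matching. By the formula above, the minimum of $\delta(F[V])$ over all $V$ containing $v$ is $\vd_F(v) + \nu_v - n(F)$. So the surplus is computable in polynomial time. Start with $V := \var(F)$, and as long as $|V| \ge 2$ and some $u \in V$ has $\sigma(F[V \sm \{u\}]) = \sigma(F)$, remove $u$. At all times some subset of $V$ realises $\sigma(F)$, and at the end no proper subset does.
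\end{proof}

\begin{lem}\label{lem:extend}
  If $n(G) > 0$ and $\sigma(G) = \delta(G)$, then every non-trivial autarky $\vp$ for $G$ can be extended in polynomial time to a satisfying assignment with domain $\var(G)$.
\end{lem}
\begin{proof}
  Let $H \le \vp * G$; then also $H \le G$. The set $U := \var(G) \sm \var(H)$ contains $\var(\vp)$, so it is non-empty, and no clause of $H$ has a variable in $U$. Hence
  \[
    \delta(G) = \sigma(G) \le \delta(G[U]) \le \delta(G) - \delta(H),
  \]
  that is, $n(H) \ge c(H)$. By Hall's theorem the clauses of $\vp * G$ can be matched to distinct variables occurring in them, none of which is in $\var(\vp)$. Set each matched variable so as to satisfy its clause, and set the remaining unassigned variables arbitrarily.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
  Let $k := \sigma(F)$, and compute an inclusion-minimal set $W$ realising the surplus. Let $v$ have minimum degree in $F[W]$, with literal-degrees $a \ge b \ge 0$, and let $\psi$ be an assignment to $v$ alone which satisfies $a$ clauses. If $b = 0$, then $\psi$ is an autarky for $F$, and we return it.

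  Otherwise put $G := \psi * F[W]$. As in the proof of Lemma \ref{lem:main}, we have $c(G) \ge b$, every variable in $W \sm \{v\}$ occurs at least $b$ times in $G$, and $\delta(G) = k - a + 1$. The hypothesis and \eqref{eq:g} give $k < g(a+b) \le a - 1 + g(b)$. So $\delta(G) < g(b) \le c(G)$, and in particular $n(G) > 0$. Every non-empty $U \sse \var(G)$ is a proper subset of $W$, so by minimality
  \[
    \delta(G[U]) \ge \delta(F[U]) - a \ge k + 1 - a = \delta(G).
  \]
  Thus $\sigma(G) = \delta(G) < g(b) \le g(\mvd(G))$. A recursive call gives a non-trivial autarky for $G$, which Lemma \ref{lem:extend} extends to a satisfying assignment for $G$. Together with $\psi$ it satisfies $F[W]$, and so by (A2) we have a non-trivial autarky for $F$.

  Each call does polynomial work and makes at most one recursive call, on an input with fewer variables and fewer clauses. So the total time is polynomial.

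  Finally let $V$ realise the surplus. Then $\sigma(F[V]) = \delta(F[V]) = k$ and $\mvd(F[V]) \ge \mvd(F)$. So we can run the algorithm on $F[V]$, and then apply Lemma \ref{lem:extend} and (A2).
\end{proof}

\section{On strengthening the bound}
\label{sec:strength}

The function $\nM$ in Theorem \ref{thm:main} cannot be lowered \cite[Corollary 9.16]{KZ14}. However, \eqref{eq:strong} also tells us how the occurrences are divided between the two signs. Written without logarithms, it reads as follows.

\begin{corol}\label{cor:strong}
  Every lean multi-clause-set $F$ with $n(F) > 0$ has a variable $v$ with
  \[
    \min\bigl(\ld_F(v), \ld_F(\ol v)\bigr) \ge 2^{\,\vd_F(v) - \sigma(F) - 1}.
  \]
\end{corol}

\noindent Remarks:
\begin{enumerate}
\item Every such variable fulfils the conclusion of Theorem \ref{thm:main}, but the new condition is more restrictive. For $\sigma(F) = 5$, where $\nM(5) = 8$, the literal-degrees $5$ and $3$ are admitted by Theorem \ref{thm:main} and not by Corollary \ref{cor:strong}.
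\item Equality holds for the set of all $2^n$ clauses of length $n$ over $n \ge 1$ variables. Its surplus is $2^n - n$, and all literal-degrees are $2^{n-1}$.
\end{enumerate}

\section{Conclusion and open problems}
\label{sec:open}

Theorem \ref{thm:main} rests on a single alternative: after assigning a variable of minimum degree in a lean multi-clause-set, either the result is lean, or a proper restriction of the original has no larger deficiency. Two problems posed in \cite{KZ10} are not settled by this argument.
\begin{enumerate}
\item What is the right bound for non-boolean variables? The obstacle named in \cite{KZ10} is the lack of saturation, which we do not use. But a variable with $q$ values counts $q-1$ in the deficiency, while the estimate in Case 2 of Lemma \ref{lem:main} compensates only for $1$.
\item What is the largest minimum degree of a minimally unsatisfiable clause-set of deficiency $k$? It is smaller than $\nM(k)$ for infinitely many $k$ \cite[Section 14]{KZ14}, so leanness alone cannot give the answer.
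\end{enumerate}

\end{document}
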